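\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{\bf A Short Proof of the Risk Bound for\\ Black-Box Knowledge Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon and Ham (2026) bounded the prediction risk of a two-step neural network
estimator that carries a black-box predictor over to a new feature space. We
give a short, self-contained proof of their theorem. One exponential moment
calculation handles both regressions and the validation step. An explicit
network of fixed depth replaces the approximation theorem that the original
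proof imports. For the same estimator, the argument lowers the validation cost
from $n_T^{-1/2}$ to $n_T^{-1}$, where $n_T$ is the number of labels. We also
give a short proof of the accompanying lower bound for estimators that use only
the labeled data.
\end{abstract}

\section{Introduction}

A pre-trained predictor $\widehat f$ cannot be evaluated once its input features
$Z$ have been replaced by different features $X$. It may still help in
predicting a response $Y$ from $X$, provided that unlabeled pairs $(X,Z)$ are
plentiful. \citet{KH} make this precise by writing
\begin{equation}\label{eq:decomp}
\underbrace{\EE[Y\mid X]}_{g(X)}
=\underbrace{\EE[\widehat f(Z)\mid X]}_{h(X)}
+\underbrace{\EE[Y-\widehat f(Z)\mid X]}_{\delta(X)}.
\end{equation}
They fit $h$ on the unlabeled pairs, fit $\delta$ on the labels, and let a
validation sample decide whether to keep the second fit. Their main result
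(their Theorem~1) shows that few labels are needed when $\delta$ is either small
or smooth.

The original proof has many parts. An oracle inequality is assembled from a
relative Bernstein inequality, a self-normalized multiplier inequality and a
tail integration. A separate variance argument treats validation. The
approximating networks are imported from \citet{SH}, where they are built with
multiplication subnetworks of logarithmic depth at every point of a grid. These
networks are then rebuilt, unit by unit, to respect an arbitrary bound on the
weights.

This paper proves the theorem from first principles. Three observations make the
proof short.
\begin{enumerate}
\item \emph{Validation is a third least squares problem.} A direct bound on the
exponential moment of the excess loss gives an oracle inequality with leading
constant $3/2$. That constant is small enough to preserve the term
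$2\|\delta\|_2^2$ in the theorem, so one lemma serves all three stages.
\item \emph{Only a bounded number of products are needed.} We interpolate the
coefficients of local Taylor polynomials with a partition of unity that a ReLU
network computes exactly. The approximant is then one fixed polynomial in
boundedly many exactly computed functions. Fixed depth suffices, and cell
boundaries need no special treatment.
\item \emph{The unused depth absorbs the weight bound.} We scale all weights
down and undo the scaling in the remaining layers. This meets the prescribed
depth and the prescribed weight bound in a single step.
\end{enumerate}
The conclusion is also stronger. The validation cost becomes $n_T^{-1}$, and no
explicit constant is required in the lower bound on the depth.

\subsection{Related literature}

The model, the estimator and the plan of conditioning on earlier stages are due
to \citet{KH}. We know of no other proof of their theorem. \citet{Ren} analyze a
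related two-stage offset estimator on a common feature space.

Exponential bounds on the excess loss are a classical route to oracle
inequalities \citep{Barron,Zhang}. It is also well known that hold-out selection
has a fast remainder when a leading constant above one is allowed
\citep{BM,MvdG}. Lemma~\ref{lem:ls} is an elementary version of these results.

The approximation argument combines known devices. Local Taylor expansion and
squaring by sawtooth functions come from \citet{Y17}. The use of $x(1-x)$, the
propagation of errors through a composition and the entropy count follow
\citet{SH}. The partition of unity consists of the spike functions of
\citet{Y18}; see also \citet{YZ}. Approximation at fixed depth appears in
\citet{PV} and \citet{Lu}. Retrieving Taylor coefficients before multiplying is
used by \citet{Lu}, \citet{KL} and \citet{Nagler}. Those three papers treat fully
connected networks and need an additional construction near cell boundaries.
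Trading weight size for depth appears in \citet{PGEB} and \citet{OSB}. Our
contribution is a combination of these ideas that can be proved in full in a few
pages. None of the results in this subsection is assumed.

\subsection{Organization}

Section~\ref{sec:est} recalls the estimator, Section~\ref{sec:theory} states the
results, and Section~\ref{sec:disc} comments on their scope. The Supplementary
Material below contains every proof.

\section{Estimation}\label{sec:est}

The black box $\widehat f:\mathcal Z\to\RR$ is fixed, and $X$ has law $P_X$ on
$[0,1]^{p_X}$ with $p_X$ fixed. The data are a sample $\mathcal D_A$ of $n_A$
pairs $(X,Z)$ and a sample $\mathcal D_T$ of $n_T$ pairs $(X,Y)$. The latter is
split into $\mathcal D_{\rm tr}$ and $\mathcal D_{\rm val}$, of sizes
$n_{\rm tr}$ and $n_{\rm val}$. We write $\|\cdot\|_2$ for the norm of $L^2(P_X)$
and $R(\widehat g,g)=\|\widehat g-g\|_2^2$.

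\subsection{Network function classes}

A ReLU network of depth $L$ and widths $\mathbf p=(p_X,p_1,\dots,p_L,1)$ computes
$x\mapsto\mathbf B_Lz_L$, where
\[
z_0=x,\qquad z_j=(\mathbf B_{j-1}z_{j-1}-\mathbf v_j)_+\in\RR^{p_j},
\quad 1\le j\le L.
\]
Its parameters are the entries of the weights $\mathbf B_j$ and the shifts
$\mathbf v_j$. Fix any $M>0$. The class $\mathcal F(L,\mathbf p,s,F)$ consists of
the functions bounded by $F$ that such a network computes with at most $s$
nonzero parameters, all in $[-M,M]$.

\subsection{Two-step procedure}

Given two such classes $\mathcal F_h$ and $\mathcal F_\delta$, the procedure of
\citet{KH} chooses
\begin{align*}
\widehat h\in\mathcal F_h
 &\quad\text{to minimize}\quad
 \textstyle\sum_{\mathcal D_A}\{\widehat f(Z)-\widehat h(X)\}^2,\\
\widetilde\delta\in\mathcal F_\delta
 &\quad\text{to minimize}\quad
 \textstyle\sum_{\mathcal D_{\rm tr}}\{Y-\widehat h(X)-\widetilde\delta(X)\}^2,\\
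\widehat\lambda\in\{0,1\}
 &\quad\text{to minimize}\quad
 \textstyle\sum_{\mathcal D_{\rm val}}\{Y-\widehat g_{\widehat\lambda}(X)\}^2,
\end{align*}
where $\widehat g_\lambda=\widehat h+\lambda\widetilde\delta$. It returns
$\widehat g_{\widehat\lambda}$. Minimizers are taken to be measurable.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

Call a noise $\epsilon$ \emph{$\sigma$-sub-Gaussian given $X$} if, almost surely,
$\EE[e^{\theta\epsilon}\mid X]\le e^{\sigma^2\theta^2/2}$ for all $\theta\in\RR$.

\begin{assumption}\label{as:A}
The samples $\mathcal D_A$ and $\mathcal D_T$ are i.i.d., independent of each
other, and share the marginal $P_X$. Given $X$, the noise $\widehat f(Z)-h(X)$ is
$\sigma_A$-sub-Gaussian and $Y-g(X)$ is $\sigma_T$-sub-Gaussian, where
$\sigma_A,\sigma_T>0$.
\end{assumption}

For a cube $Q\subset\RR^t$ and $k=\lceil\beta\rceil-1$, the H\"older ball
$\mathcal C_t^\beta(Q,K)$ is defined by
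\[
\sum_{|\alpha|\le k}\|\partial^\alpha f\|_\infty
+\sum_{|\alpha|=k}\sup_{x\ne y}
\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|_\infty^{\beta-k}}\le K.
\]
The class $\mathcal G(q,d,t,\beta,K)$ of \citet{SH} consists of the compositions
$g_q\circ\dots\circ g_0$ of maps
$g_i:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$. Here $d_0=p_X$, $d_{q+1}=1$,
$[a_0,b_0]=[0,1]$ and $[a_i,b_i]\subset[-K,K]$. Each coordinate of $g_i$ depends
on $t_i$ of its arguments and, as a function of these, lies in
$\mathcal C_{t_i}^{\beta_i}([a_i,b_i]^{t_i},K)$. The rate attached to this class is
\begin{equation}\label{eq:rate}
\phi_n=\max_{0\le i\le q}n^{-2\beta_i^*/(2\beta_i^*+t_i)},
\qquad \beta_i^*=\beta_i\prod_{\ell>i}(\beta_\ell\wedge1).
\end{equation}

\begin{assumption}\label{as:B}
In \eqref{eq:decomp}, $h\in\mathcal G(q_h,d^h,t^h,\beta^h,K_h)$ and
$\delta\in\mathcal G(q_\delta,d^\delta,t^\delta,\beta^\delta,K_\delta)$.
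\end{assumption}

Denote these classes by $\mathcal G_h,\mathcal G_\delta$ and their rates by
$\phi_n^h,\phi_n^\delta$. Say that $\mathcal F(L,\mathbf p,s,F)$ is
\emph{calibrated} to $(\mathcal G,n)$ if
\[
F\ge K\vee1,\qquad L\asymp\log n,\qquad
\min_{1\le j\le L}p_j\gtrsim n\phi_n,\qquad s\asymp n\phi_n\log n,
\]
with any fixed positive implied constants.

\begin{assumption}\label{as:C}
$\mathcal F_h$ is calibrated to $(\mathcal G_h,n_A)$, and $\mathcal F_\delta$ to
$(\mathcal G_\delta,n_T)$.
\end{assumption}

These are the assumptions of \citet{KH}, except that we omit their further
requirement $L\ge2+\sum_i\log_2(4t_i\vee4\beta_i)\log_2n$.

\subsection{Prediction risk bound}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:A}--\ref{as:C} hold, and let
$n_{\rm tr}\asymp n_{\rm val}\asymp n_T$. Once $n_A$ and $n_T$ are large enough,
\[
\EE R(\widehat g_{\widehat\lambda},g)\le
C_h\phi^h_{n_A}\log^3n_A
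+\min\bigl\{2\|\delta\|_2^2,\ C_\delta\phi^\delta_{n_T}\log^3n_T\bigr\}
+C_{\rm val}\,n_T^{-1}.
\]
The constants, and the required sample sizes, are determined by the parameters
of the assumptions and the split ratio. The constant $C_{\rm val}$ involves only
$F_h,F_\delta,K_h,K_\delta,\sigma_T$ and that ratio.
\end{theorem}

Since $n_T^{-1}\le n_T^{-1/2}$, this contains Theorem~1 of \citet{KH}.

\subsection{When transfer helps}

The benchmark for Theorem~\ref{thm:main} is the following lower bound, which is
Theorem~3 of \citet{KH}.

\begin{theorem}\label{thm:lower}
Fix $\widehat f,P_X,\sigma_A,\sigma_T$, and let $\mathcal P$ be the set of laws
satisfying Assumptions~\ref{as:A} and~\ref{as:B}. Suppose that
\begin{enumerate}
\item[(i)] $\widehat f(z_-)<\widehat f(z_+)$ for some $z_-,z_+\in\mathcal Z$;
\item[(ii)] the Lebesgue density of $P_X$ exists and lies between two positive
constants;
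\item[(iii)] both classes satisfy $t_i\le\min_{\ell\le i}d_\ell$ for all $i$, and
each radius $K$ is large enough in terms of its $(q,d,t,\beta)$ and, for $K_h$,
of $\widehat f(z_-)$.
\end{enumerate}
Then there is $c>0$ such that, for all large $n_T$, every estimator
$\widehat g=\widehat g(\mathcal D_T;\widehat f,P_X)$ satisfies
\[
\sup_{P\in\mathcal P}\EE_PR(\widehat g,g_P)
\ge c\max\{\phi_{n_T}^h,\phi_{n_T}^\delta\}.
\]
\end{theorem}

Write $\phi_n^h=n^{-\rho_h}$ and $\phi_n^\delta=n^{-\rho_\delta}$. Suppose that
$\rho_\delta>\rho_h$ and $n_A\asymp n_T^\kappa$ with $\kappa>1$. As
$\rho_\delta<1$, the worst-case risk of the two-step estimator is
$O(n_T^{-\min\{\kappa\rho_h,\rho_\delta\}}\log^3n_T)$. This is polynomially
smaller than the lower bound $c\,n_T^{-\rho_h}$. \citet{KH} obtain this
separation when $\rho_h<1/2$, and the smaller validation cost removes that
restriction.

\section{Discussion}\label{sec:disc}

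The network built in Lemma~\ref{lem:approx} has only $O(n\phi_n)$ nonzero
parameters, with a constant that can be made as small as we like. The proof
therefore also covers the sparser choice $s\asymp n\phi_n$, for which $\log^3$
improves to $\log^2$ in Theorem~\ref{thm:main}. We do not revisit the results of
\citet{KH} on imputation or on several black boxes.

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Section~\ref{sec:upper} deduces Theorem~\ref{thm:main} from three lemmas, which
are proved in Section~\ref{sec:aux}. Section~\ref{sec:lower} proves
Theorem~\ref{thm:lower} and is independent of the rest.

\section{Proof of the risk bound}\label{sec:upper}

\subsection{Technical tools}

Let $\mathcal N(\eta,\mathcal H)$ be the smallest size of a subset of
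$\mathcal H$ that is an $\eta$-net in the supremum norm.

\begin{lemma}\label{lem:ls}
Let $Y=u_0(X)+\epsilon$, with $\epsilon$ $\sigma$-sub-Gaussian given $X$. Let
$\widehat u$ be a least squares fit to $n$ i.i.d.\ copies of $(X,Y)$, over a
class $\mathcal H$ on which $\|u-u_0\|_\infty\le B$. Then, with $C$ depending only
on $B$ and $\sigma$,
\[
\EE\|\widehat u-u_0\|_2^2\le\frac32\inf_{u\in\mathcal H}\|u-u_0\|_2^2
+\frac{C\log\{2\mathcal N(1/n,\mathcal H)\}}{n}.
\]
\end{lemma}

In the next two lemmas, $\mathcal F$ is calibrated to $(\mathcal G,n)$ and $n$ is
large.

\begin{lemma}\label{lem:entropy}
$\log\mathcal N(1/n,\mathcal F)\lesssim n\phi_n\log^3n$.
\end{lemma}

\begin{lemma}\label{lem:approx}
$\inf_{u\in\mathcal F}\|u-f\|_\infty^2\lesssim\phi_n$, uniformly over
$f\in\mathcal G$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We apply Lemma~\ref{lem:ls} three times, with $B=F_h+F_\delta+K_h+K_\delta$.

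First take the response $\widehat f(Z)$ and the class $\mathcal F_h$. By
Lemmas~\ref{lem:entropy} and~\ref{lem:approx},
\[
E_h:=\EE\|\widehat h-h\|_2^2\lesssim\phi_{n_A}^h\log^3n_A.
\]
The inequality $(x+y)^2\le4x^2+\frac43y^2$ then gives
\[
\EE R(\widehat g_0,g)\le4E_h+\tfrac43\|\delta\|_2^2.
\]

Next condition on $\mathcal D_A$. The function $\widehat g_1$ is a least squares
fit to $\mathcal D_{\rm tr}$ over $\widehat h+\mathcal F_\delta$, a class with the
same covering numbers as $\mathcal F_\delta$. For $u\in\mathcal F_\delta$ we have
$\|\widehat h+u-g\|_2^2\le2\|\widehat h-h\|_2^2+2\|u-\delta\|_2^2$. Since
$n_T\lesssim n_{\rm tr}\le n_T$, the three lemmas give
\[
\EE R(\widehat g_1,g)\le3E_h+C\phi_{n_T}^\delta\log^3n_T.
\]

Finally condition on $\mathcal D_A$ and $\mathcal D_{\rm tr}$. The function
$\widehat g_{\widehat\lambda}$ is a least squares fit to $\mathcal D_{\rm val}$
over $\{\widehat g_0,\widehat g_1\}$. Hence, with $C'$ depending only on $B$ and
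$\sigma_T$,
\begin{align*}
\EE R(\widehat g_{\widehat\lambda},g)
&\le\frac32\min_{\lambda\in\{0,1\}}\EE R(\widehat g_\lambda,g)
 +\frac{C'}{n_{\rm val}}\\
&\le6E_h+\min\bigl\{2\|\delta\|_2^2,\ \tfrac32C\phi_{n_T}^\delta\log^3n_T\bigr\}
 +\frac{C'}{n_{\rm val}}.
\end{align*}
This is the asserted bound. \qed

\section{Proof of the lower bound}\label{sec:lower}

We use the bump functions of \citet{SH} and the two-point law for $Z$ of
\citet{KH}. Assouad's method replaces the packing and Fano arguments. The one
outside fact is the Bretagnolle--Huber inequality
$\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$, valid for any two probability
measures \citep[Lemma~2.6]{Tsy}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=n_T$. It suffices to prove a lower bound of order $\phi_n$ for each of
$\mathcal G=\mathcal G_h$ and $\mathcal G=\mathcal G_\delta$.

\emph{Step 1: the alternatives.}
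Let $i$ attain the maximum in \eqref{eq:rate}. Write $t,\beta,\beta^*$ for
$t_i,\beta_i,\beta_i^*$, and set $m=\lceil n^{1/(2\beta^*+t)}\rceil$. Fix a smooth
nonzero $b:\RR^t\to[0,1]$ supported in $(0,1)^t$. For a binary array $\omega$
indexed by $v\in\{0,\dots,m-1\}^t$, let
\[
\Phi_\omega(x)=m^{-\beta}\sum_v\omega_v\,b(mx-v).
\]
The supports are disjoint, so derivatives of order $j$ are $O(m^{j-\beta})$. Over
a distance $r$, those of order $k=\lceil\beta\rceil-1$ therefore change by
$O(m^{k-\beta}\min\{1,mr\})=O(r^{\beta-k})$. Thus $\Phi_\omega$ lies in a fixed
H\"older ball.

Let the layers before $i$ pass on $x_1,\dots,x_t$, as (iii) permits. Let layer
$i$ apply $\Phi_\omega$, and let each later layer $\ell$ raise the result to the
power $\beta_\ell\wedge1$. Unused coordinates are zero. The composition is
\[
u_\omega=\sum_v\omega_ve_v\in\mathcal G,\qquad
e_v(x)=m^{-\beta^*}\,b\bigl(m(x_1,\dots,x_t)-v\bigr)^{\beta^*/\beta}.
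\]
By (ii), $\|e_v\|_2^2\asymp m^{-2\beta^*-t}\asymp1/n$.

\emph{Step 2: membership in $\mathcal P$.}
Let $g_\omega=\widehat f(z_-)+u_\omega$, and let $Y$ be $g_\omega(X)$ plus
independent $N(0,\sigma_T^2)$ noise. If $\mathcal G=\mathcal G_\delta$, take
$Z=z_-$. Then $h$ is constant and $\delta=u_\omega$.

If $\mathcal G=\mathcal G_h$, let $\Gamma=\widehat f(z_+)-\widehat f(z_-)$. Given
$X$, take $Z=z_+$ with probability $p=u_\omega(X)/\Gamma$ and $Z=z_-$ otherwise.
Note that $p\to0$ uniformly as $n\to\infty$. Then $h=g_\omega$ and $\delta=0$. A
Bernoulli$(p)$ variable $\zeta$ satisfies
\[
\log\EE e^{\theta(\zeta-p)}\le\min\{|\theta|,\ p(e^\theta-1-\theta)\}
\le\min\{|\theta|,\ p\theta^2e^{|\theta|}\}.
\]
If $p\le ae^{-1/a}$, this is at most $a\theta^2$: use the first term for
$|\theta|\ge1/a$ and the second otherwise. Taking $a=\sigma_A^2/(2\Gamma^2)$
verifies Assumption~\ref{as:A} for large $n$. In both cases
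Assumption~\ref{as:B} holds by (iii).

\emph{Step 3: flipping one bit.}
Let $R_v(\omega)=\EE_\omega\int_{\{e_v>0\}}(\widehat g-g_\omega)^2\,dP_X$. If
$\omega$ and $\omega'$ differ only at $v$, then
$(\widehat g-g_\omega)^2+(\widehat g-g_{\omega'})^2\ge e_v^2/2$. The two laws of
$\mathcal D_T$ have Kullback--Leibler divergence $n\|e_v\|_2^2/(2\sigma_T^2)$, so
\[
R_v(\omega)+R_v(\omega')\ge
\tfrac14\|e_v\|_2^2\,e^{-n\|e_v\|_2^2/(2\sigma_T^2)}\gtrsim1/n.
\]
Average over $\omega$ and sum over $v$. The average risk is at least a constant
times $m^t/n\ge\phi_n$.
\end{proof}

\section{Proofs of auxiliary results}\label{sec:aux}

\subsection{Least squares}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
For $u\in\mathcal H$ put $w=u-u_0$ and $r(u)=\|w\|_2^2$. Let $D_n(u)$ be the
sample mean of the excess loss
\[
D=\{Y-u(X)\}^2-\{Y-u_0(X)\}^2=w(X)^2-2\epsilon\,w(X).
\]
Set $\tau=1/\{10(B^2+\sigma^2)\}$. For $\theta=\pm\tau$, the number
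$a=\theta+2\sigma^2\theta^2$ satisfies $a^2\le2\tau^2$ and $|a|B^2\le1$.
Conditioning on $X$, and using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\EE e^{\theta D}\le\EE e^{a\,w(X)^2}\le1+(a+a^2B^2)\,r(u)
\le e^{(\theta+\tau/5)\,r(u)}.
\]
Define $\Delta(u)=|D_n(u)-r(u)|-r(u)/5$. By independence, the two choices of
$\theta$ give $\EE e^{n\tau\Delta(u)}\le2$. By Jensen's inequality, the maximum of
$\Delta$ over a $1/n$-net of size $\mathcal N=\mathcal N(1/n,\mathcal H)$ has
mean at most $\log(2\mathcal N)/(n\tau)$.

Moving $u$ to its net point changes $\Delta(u)$ by at most
$(5B+2n^{-1}\sum_i|\epsilon_i|)/n$. Expanding the sub-Gaussian bound at zero
gives $\EE\epsilon^2\le\sigma^2$. Hence $\Delta^*=\sup_{u\in\mathcal H}\Delta(u)$
satisfies
\[
\EE\Delta^*\le\frac{\log(2\mathcal N)}{n\tau}+\frac{5B+2\sigma}{n}.
\]
Since $\widehat u$ minimizes $D_n$, every $u\in\mathcal H$ satisfies
\[
\tfrac45\,r(\widehat u)\le D_n(\widehat u)+\Delta^*\le D_n(u)+\Delta^*
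\le\tfrac65\,r(u)+2\Delta^*.
\]
Multiply by $5/4$ and take expectations.
\end{proof}

\subsection{Entropy}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
At most $s$ hidden units have a nonzero outgoing weight, and the others can be
deleted. After adding zero units, we may assume that every hidden layer has width
$W=\lceil s\rceil+p_X$. There are then at most $(L+1)(W+1)^2$ parameters.

Put $A=(M+1)(W+1)$. In the maximum norm, layer $j\in\{1,\dots,L+1\}$ is
$A$-Lipschitz and its input is bounded by $A^{j-1}$. Changing its parameters by
at most $\eta$ thus changes its output by at most $\eta A^j$, and the final output
by at most $\eta A^{L+1}$. Take $\eta=1/\{n(L+1)A^{L+1}\}$. Changing one layer at
a time shows that networks whose parameters differ by at most $\eta$ are within
$1/n$ of each other.

Round all parameters down to multiples of $\eta$, and keep one member of
$\mathcal F$ for each outcome. This gives a $1/n$-net. An outcome is determined by
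the positions and values of at most $s$ nonzero entries, so
\[
\log\mathcal N(1/n,\mathcal F)\le s\log\bigl\{(L+1)(W+1)^2(2M/\eta+2)\bigr\}
\lesssim sL\log n\lesssim n\phi_n\log^3n.\qedhere
\]
\end{proof}

\subsection{Approximation}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $N\ge2$ be an integer. In Steps 1--4, implied constants depend only on the
parameters of $\mathcal G$. Call a map between spaces of fixed dimension
\emph{light} if it is computed by a ReLU network with $O(1)$ layers, $O(N)$ units,
and $O(N)$ nonzero parameters of size at most $N^{O(1)}$. A shift in the output
layer is allowed for now.

The identity $y=y_+-(-y)_+$ passes a value through a hidden layer. It lets us join
two networks in series, or equalize their depths, at the cost of a constant factor
in size. Hence compositions, tuples and sums of boundedly many light maps are
light. Affine maps with bounded coefficients are light, and so are
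$\max(y,z)=y+(z-y)_+$ and $\min(y,z)$.

\emph{Step 1: an exact partition of unity.}
For $y\in\RR^t$ let
\[
\Lambda(y)=\bigl(1-\max\{0,y_1,\dots,y_t\}+\min\{0,y_1,\dots,y_t\}\bigr)_+.
\]
It vanishes unless $\|y\|_\infty<1$. For $v\in\ZZ^t$, the value $\Lambda(y-v)$ is
the length of the interval
$\{r\in[0,1):\lfloor y_j+r\rfloor=v_j\text{ for all }j\}$. These intervals
partition $[0,1)$, so $\sum_v\Lambda(y-v)=1$. Any sum
\begin{equation}\label{eq:interp}
x\mapsto\sum_vc_v\,\Lambda(mx-v)
\end{equation}
of $O(N)$ terms, with $c_v=O(1)$ and $m,\|v\|_\infty=O(N)$, is light. Indeed, it
consists of $O(N)$ parallel copies of one network of fixed size.

\emph{Step 2: polynomials.}
Let $\psi(x)=x(1-x)$ on $[0,1]$. Let $I$ and $T$ be the piecewise linear functions
that take the values $\psi(j/N)$ and $j\bmod2$, respectively, at the knots $j/N$.
Both have the form \eqref{eq:interp} with $t=1$ and $m=N$. At $x=(j+r)/N$ with
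$r\in[0,1]$, we have $\psi(x)-I(x)=r(1-r)/N^2$ and $T(x)\in\{r,1-r\}$. Therefore
\[
\psi=I+N^{-2}\,\psi\circ T.
\]
Iterating a fixed number $k$ of times shows that the light function
$\sum_{j=0}^{k-1}N^{-2j}\,I\circ T^{\circ j}$ is within $N^{-2k}$ of $\psi$. Now
use $x^2=x-\psi(x)$, an affine rescaling, and $4xy=(x+y)^2-(x-y)^2$. These give a
light approximation of the product on any fixed square, with error $O(N^{-2k})$.
By repeated multiplication, the same holds for any fixed polynomial on any fixed
cube.

\emph{Step 3: H\"older functions.}
Let $f_0\in\mathcal C_t^\beta(Q,K)$ with $Q\subset[-K,K]^t$, and put
$m=\lceil N^{1/t}\rceil$. There are $O(N)$ points $v\in\ZZ^t$ with
$\|v\|_\infty\le Km+1$. For each, let $x_v$ be the Euclidean projection of $v/m$
onto $Q$. Expand the Taylor polynomial of $f_0$ at $x_v$ in monomials,
\[
P_v(x)=\sum_{|\alpha|<\beta}c_{v,\alpha}\,x^\alpha,\qquad c_{v,\alpha}=O(1).
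\]
If $x\in Q$ and $\Lambda(mx-v)>0$, then $v$ is one of these points and
$\|x-x_v\|_\infty\le1/m$. Taylor's theorem then gives
$|f_0(x)-P_v(x)|=O(m^{-\beta})$. By Step~1, $f_0$ is within $O(N^{-\beta/t})$ on
$Q$ of
\[
\sum_v\Lambda(mx-v)P_v(x)=\sum_{|\alpha|<\beta}c_\alpha(x)\,x^\alpha,
\qquad\text{where}\quad c_\alpha(x)=\sum_vc_{v,\alpha}\,\Lambda(mx-v).
\]
The vector $(x,(c_\alpha(x))_\alpha)$ has fixed dimension, is bounded on $Q$, and
is light by Step~1. The right side is a fixed polynomial in this vector. Step~2,
with $k\ge\beta$, therefore gives a light function within $O(N^{-\beta/t})$ of
$f_0$ on $Q$.

\emph{Step 4: compositions.}
Let $f=g_q\circ\dots\circ g_0\in\mathcal G$. Apply Step~3 to every coordinate of
every $g_i$, and clip the result to $[a_{i+1},b_{i+1}]$. Clipping does not
increase the error. The composition $u$ of these approximants is light, and
$|u|\le K$. Let $\varepsilon_i$ be the uniform error after stage $i$, with
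$\varepsilon_{-1}=0$. As $g_i$ is H\"older with exponent $\beta_i\wedge1$,
\[
\varepsilon_i\lesssim N^{-\beta_i/t_i}+\varepsilon_{i-1}^{\beta_i\wedge1}.
\]
Since $y\mapsto y^{\beta_i\wedge1}$ is subadditive, induction gives
$\|u-f\|_\infty\lesssim\sum_iN^{-\beta_i^*/t_i}$.

\emph{Step 5: the prescribed architecture.}
Take $N=\lfloor c\,n\phi_n\rfloor$, with a fixed $c\in(0,1]$ small enough that the
$O(N)$ units of $u$ number at most $\min_{1\le j\le L}p_j$. By \eqref{eq:rate},
$N\gtrsim n^{t_i/(2\beta_i^*+t_i)}$ for every $i$. Hence
$\|u-f\|_\infty^2\lesssim\phi_n$, and it remains to show that $u\in\mathcal F$.

Turn the output layer of $u$ into a hidden layer, number $\ell=O(1)$, with the two
units $u_+$ and $(-u)_+$. For some fixed $k$ and all large $n$, every parameter
has size at most $Mn^k$. Multiply every weight by $n^{-k}$ and the shifts of
layer $j$ by $n^{-kj}$. The parameters now lie in $[-M,M]$. By positive
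homogeneity, layer $\ell$ holds $n^{-k\ell}(\pm u)_+$.

There remain $J=L-\ell\gtrsim\log n$ hidden layers. Feed each of the two values
into its own chain of $J$ fully connected layers of width $W$, with zero shifts
and all weights equal to $w>0$. Join the ends of the two chains to the output
with weights $w$ and $-w$. The output is $w^{J+1}W^Jn^{-k\ell}u$, which equals $u$
when
\[
w=n^{k\ell/(J+1)}\,W^{-J/(J+1)}\le C\,W^{-1/2}.
\]
Here $C$ depends on neither $n$ nor $W$, so a large constant $W$ makes $w\le M$.

This network has depth $L$ and no output shift. For large $n$ its layers fit
within $\mathbf p$ and can be padded with zero units. It has
$O(N+L)=O(n\phi_n)$ nonzero parameters, which is at most $s$ for large $n$. As
$|u|\le K\le F$, we conclude that $u\in\mathcal F$.
\end{proof}

\end{document}
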